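# Sharp Convergence Thresholds for ADMM in Rank-One Atomic Decomposition (ROAD)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one atomic decomposition (ROAD) learns a dictionary by writing the training data as a sum of $K$ column-sparse rank-one matrices. Its solver, an alternating direction method of multipliers (ADMM), relaxes three constraints with weights $\beta_i$. The known convergence guarantee requires penalties $\rho_i>\beta_i+2$ for $i=1,2,3$. This paper replaces that requirement by sharp conditions. Once $\rho_1\ge18\beta_1$ and $\rho_3\ge18\beta_3$, the unmodified algorithm converges for all data and all initial points if and only if
$$\frac{\rho_2}{\beta_2}+\frac{\rho_2}{\bar\rho}+\frac{2\rho_2^2}{\beta_2\bar\rho}>1,\qquad \bar\rho=2\rho_1+K\rho_3\frac{2\rho_3+\beta_3}{\rho_3+2\beta_3}.$$
Convergence is also proved with penalties independent of $\beta_2$, or independent of both $\beta_1$ and $\beta_3$, including infinite values of these weights. This determines which constraints can be enforced exactly while keeping a global guarantee. When all three are exact, every penalty admits a cycle of period two, and also data on which no run converges.

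## I. Introduction

Sparse models of signals depend on a good dictionary, and such a dictionary is usually learned from examples. Most learning methods update the dictionary and the coefficients in turn. Cheng and Dai [1], [2] proposed ROAD, which merges each atom and its coefficients into one rank-one matrix and solves the resulting problem by ADMM.

Their main result [1, Theorem 2] concerns an inexact formulation. Three constraints, associated with sparsity, rank and data consistency, receive slack variables with weights $\beta_1,\beta_2,\beta_3$. The theorem asserts convergence to a stationary point when $\rho_i>\beta_i+2$ for all $i$. Its proof studies the descent of the augmented Lagrangian, but does not show that the iterates form a Cauchy sequence. Moreover, the required penalties grow without bound as the constraints are tightened.

General ADMM theory does not remove this restriction. One line of work assumes a smooth last block that can absorb every constraint residual, and takes the penalty large relative to its smoothness constant [3], [4]. For two blocks, Themelis and Patrinos [5] obtained bounds that are tight over the whole problem class. These bounds still require the penalty to exceed the smoothness constant, whose role is played here by the weights.

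A second line dispenses with the smooth block. Barber and Sidky [6] assume restricted strong convexity, and Xie, Yang and Li [7] prove local results. Lin, Yang, Chen and Ma [8] obtain convergence for large fixed penalties when the constraint set is uniformly prox-regular and a subtransversality condition holds. Si, Deng and Huang [9] treat a Riemannian variant on compact manifolds, and use the structure of norms such as $\ell_{2,1}$ to control the multipliers. The matrices of rank at most one form an unbounded cone that is not prox-regular at the origin, so neither of these two global results applies.

The contributions of this paper are the following.

- We give a necessary and sufficient condition on the penalty $\rho_2$ for global convergence. For finite weights the threshold lies strictly below $\beta_2$, and it stays bounded as $\beta_2\to\infty$.
- We prove convergence with penalties independent of $\beta_1$ and $\beta_3$. The sparsity and data constraints may both be exact, and no constraint qualification or special initialization is assumed.
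- In all these cases the entire primal–dual sequence has finite length, however ties in the rank-one projection are broken.
- We characterize the weights for which a global guarantee is possible. In particular, the convergence claimed in [2] for the exact iteration does not hold in general.

Several tools come from earlier work. Adding squared increments to the Lagrangian, and bounding the result from below by a telescoping sum, follows Hong [10]. Storage functions and monotonicity inequalities at several time lags are standard in the control-theoretic analysis of algorithms [11]. The finite-length argument follows Attouch and Bolte [12]. Cycling of non-convex splitting methods is known for other problems [13].

Section II recalls the formulation. Section III states the theorems and proves the convergence results. Section IV constructs the non-convergent examples, and Section V concludes.

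### A. Notation

The Frobenius norm of a matrix or a tuple of matrices is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_{\rm op}$. For a $K$-tuple $x=(x_k)$ of $M\times N$ matrices, $x_{k,n}$ is the $n$-th column of $x_k$, and $\|x\|_{2,1}=\sum_{k,n}\|x_{k,n}\|$. The set of $K$-tuples of matrices of rank at most one is $\mathcal R$. Its indicator function is $\mathbb 1_{\mathcal R}$ and its set-valued projection is $P_{\mathcal R}$. We set $1/\infty=0$.

The iteration index $l$ is usually omitted. For a sequence $\xi$, we write $\xi^-$ for the previous term and
$$\dot\xi=\Delta\xi=\xi-\xi^-,\qquad \ddot\xi=\Delta\dot\xi,\qquad T\xi=\xi+\xi^-.$$

## II. Background

Let $Y\in\mathbb R^{M\times N}$ hold the training vectors $Y_n$. ROAD minimizes $\|u\|_{2,1}$ over $u\in\mathcal R$ subject to $\sum_ku_k=Y$. Put $A_1u=A_2u=u$, $A_3u=\sum_ku_k$ and $x_3=Y$. The inexact formulation of [1] is
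$$\min_{x_1,x_2,u,z}\ \|x_1\|_{2,1}+\mathbb 1_{\mathcal R}(x_2)+\sum_{i=1}^3\frac{\beta_i}2\|z_i\|^2\quad\text{s.t.}\quad x_i=A_iu+z_i,\ \ i=1,2,3.\tag{1}$$
Our $x_1,x_2,u$ are the tuples $X_1,X_2,X_3$ of [1].

We allow $\beta_i\in(0,\infty]$. An infinite weight means that $z_i$ is fixed at zero and removed from the variables. Three infinite weights give the exact formulation, and $\beta_1=\beta_2=\infty$ gives its Lasso form.

Large weights matter because the slack at a stationary point is the multiplier divided by $\beta_i$. In the tests of [1], weights between 200 and 300 leave a recovery error near $10^{-2}$, which the exact formulation removes.

## III. Non-Convex ADMM for ROAD

### A. The ADMM Solver

For finite penalties $\rho_i>0$ and $w=(x_1,x_2,u,z,y)$, the augmented Lagrangian is
$$\mathcal L(w)=\|x_1\|_{2,1}+\mathbb 1_{\mathcal R}(x_2)+\sum_{i=1}^3\Big[\frac{\beta_i}2\|z_i\|^2+\langle y_i,x_i-A_iu-z_i\rangle+\frac{\rho_i}2\|x_i-A_iu-z_i\|^2\Big].$$
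One iteration minimizes $\mathcal L$ over $(x_1,x_2)$, then over $u$, then over $z$. It then adds $\rho_i(x_i-A_iu-z_i)$ to $y_i$. With finite weights this is the inexact ADMM of [1], where $y_i=\rho_i\Lambda_i$. With infinite weights and equal penalties it is the exact ADMM of [1].

A *run* is a sequence generated from any initial point, with any choice among minimizers. Define
$$r_i=\rho_i/\beta_i,\qquad m_i=y_i+r_i\dot y_i\quad(i=1,2,3),\qquad g_i=-m_i-\rho_i\dot u\quad(i=1,2).$$
From the first iteration on, $z_i=y_i/\beta_i$. For $l\ge2$, the multiplier, $u$- and $x$-updates are then equivalent to
$$x_i=A_iu+(r_iy_i+\dot y_i)/\rho_i\quad(i=1,2,3),\tag{2}$$
$$m_{1,k}+m_{2,k}+m_3=0\quad\text{for all }k,\tag{3}$$
$$g_1\in\partial\|x_1\|_{2,1},\qquad x_2\in P_{\mathcal R}(x_2+g_2/\rho_2).\tag{4}$$
By the Eckart–Young theorem, the last inclusion implies
$$x_{2,k}^Tg_{2,k}=0,\qquad g_{2,k}x_{2,k}^T=0,\qquad \|g_{2,k}\|_{\rm op}\le\rho_2\|x_{2,k}\|.\tag{5}$$

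Relations (2)–(4) are closed under limits. The limit of a convergent run is therefore a *fixed point*, that is, a constant solution of (2)–(4). Every fixed point satisfies $0\in\partial\mathcal L$, where $\partial$ is the limiting subdifferential.

### B. Convergence of ROAD

**Definition 1.** The solver is *globally convergent for $Y$* if every run satisfies $\sum_l\|\dot w^l\|<\infty$. Every run then converges to a stationary point of $\mathcal L$.

Set
$$b_1=2\rho_1,\qquad b_3=\rho_3\frac{1+2r_3}{2+r_3},\qquad\bar\rho=b_1+Kb_3,\qquad \frac1{\beta^*}=\frac1{\beta_2}+\frac1{\beta_1+K\beta_3},$$
and let $\rho^*$ be the positive root of
$$\frac{\rho}{\beta_2}+\frac{\rho}{\bar\rho}+\frac{2\rho^2}{\beta_2\bar\rho}=1.\tag{6}$$

**Theorem 1.** *Let $\rho_1\ge\beta_1$, $\rho_3\ge\beta_3$ and $\beta_2\in(0,\infty]$.*

*(a) If $\rho_2\ge\beta_2$ or $\rho_2>\bar\rho$, the solver is globally convergent for every $Y$.*

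*(b) Suppose that $\beta_2=\infty$, or that $\rho_1\ge18\beta_1$ and $\rho_3\ge18\beta_3$. Then the solver is globally convergent for every $Y$ if and only if $\rho_2>\rho^*$.*

Part (a) already contains the statement of [1, Theorem 2]. The next theorem removes the dependence on the other two weights.

**Theorem 2.** *Let $\rho_2>\beta_2$, $\tau=\rho_2^2/(\rho_2-\beta_2)$ and $\beta_1,\beta_3\in(0,\infty]$.*

*(a) If $\rho_1\ge\beta_1$ and $K\rho_3>6\rho_1+8\tau$, the solver is globally convergent for every $Y$.*

*(b) For each $\lambda>6/K$ there is a constant $C_0$, depending only on $K$ and $\lambda$, with the following property. If $\gamma=\min_n\|Y_n\|+1/\beta_1+1/\beta_3$ is positive and*
$$\rho_1\ge C_0(\tau+1/\gamma),\qquad\rho_3=\lambda\rho_1,$$
*then the solver is globally convergent for $Y$.*

For unit-norm training vectors, one choice of penalties thus works for all $\beta_1,\beta_3,M,N$ and all initial points.

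**Theorem 3.** *Fix any $K$, weights and penalties.*

*(a) If $\rho_2\le\rho^*$, there is a non-constant run of period two for some $Y=tI_2$ with $t>0$. For the exact ADMM, such a run exists for every penalty and every $t>0$.*

*(b) Suppose $\rho_2<\beta^*$. Let $Y=tI_2$, where either $\beta_3=\infty$ and $t>0$, or $0<t\le1/(2\beta_1)$. Then no run whose tuples are independent of $k$ converges.*

*(c) If $\beta_1=\beta_2=\infty$, there is $Y\in\mathbb R^{2\times(K+1)}$, with columns longer than $1/\beta_3$, for which no run converges.*

Part (b) covers the zero initial point when all atoms use the same tie-breaking rule. It also shows that the bound $\beta_2$ in Theorem 2 cannot be lowered when $\beta_3=\infty$.

**Corollary 4.** *For fixed $K$ and weights, the following are equivalent.*

*(i) For every $\delta>0$ there are penalties for which the solver is globally convergent for all $Y$ with $\min_n\|Y_n\|\ge\delta$.*

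*(ii) Either $\beta_2$ is finite, or both $\beta_1$ and $\beta_3$ are finite.*

*Proof.* Theorems 1(a) and 2(b) show that (ii) implies (i). If (ii) fails, then $\beta_2=\beta_3=\infty$, or $\beta_1=\beta_2=\infty$ with $\beta_3<\infty$. Apply Theorem 3(b) in the first case and Theorem 3(c) in the second. ∎

Two further consequences hold for all $\rho_1\ge\beta_1$ and $\rho_3\ge\beta_3$. First, (6) gives $\rho^*\ge\min\{\beta_2,\bar\rho\}/(1+\sqrt3)$, so Theorem 1(a) is always sharp within the factor $1+\sqrt3$. Second, $\rho^*\to\beta_2$ as $K\to\infty$. Hence global convergence for all $K$ and $Y$ holds exactly when $\rho_2\ge\beta_2$.

The constant 18 has not been optimized, but it cannot be replaced by 1. The first experiment of [1] has $K=32$, $\beta=(200,300,250)$, $\rho_1=210$ and $\rho_3=260$. There $\rho^*\approx273.8$, whereas Theorem 3(b) excludes every $\rho_2<\beta^*\approx289.4$.

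### C. Proof

We prove Theorem 2 and the sufficiency statements of Theorem 1. Necessity in Theorem 1(b) follows from Theorem 3(a).

We establish descent of $\mathcal L$ up to a nonnegative correction. Fix a run and put
$$e_l=\sum_{j=1}^l2^{j-l}\|\dot w^j\|^2,\qquad\text{so that}\quad e_{l-1}\le2e_l.$$
Call a sequence $\xi$ *controlled* if $\|\xi^l\|^2=O(e_l)$. Controlled sequences are closed under linear combinations and delays. They include the increments of $w$, $m_i$ and $g_i$.

**Definition 2.** For real sequences, $a\preceq b$ means that $a+\Delta Q\le b$ for all large $l$, for some sequence with $0\le Q^l=O(e_l)$.

These relations can be added, chained, and multiplied by nonnegative constants. We repeatedly use
$$2\langle\xi,\dot\xi\rangle=\|\dot\xi\|^2+\Delta\|\xi\|^2,\qquad2\langle\xi,T\xi\rangle=\|T\xi\|^2+\Delta\|\xi\|^2.\tag{7}$$
For controlled $\xi$, real $s,s'$ and $t\ge0$, convexity and (7) give
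$$\|s\xi+s'\xi^-\|^2\preceq(|s|+|s'|)^2\|\xi\|^2,\qquad\tfrac12\|\dot\xi\|^2\preceq\langle\xi,\dot\xi\rangle,\qquad\|\xi\|^2\preceq\|\xi+t\dot\xi\|^2.\tag{8}$$

#### 1) Sufficient descent of $\mathcal L$

**Lemma 5.** *Under each sufficient condition in Theorems 1 and 2, there is $\kappa>0$ with $\kappa\|\dot w\|^2\preceq-\Delta\mathcal L$.*

We first record the effect of each update on $\mathcal L$.

- The $x$-update lowers it by at least $\frac{\rho_1}2\|\dot x_1\|^2$.
- The $u$-update lowers it by $\sum_i\frac{\rho_i}2\|A_i\dot u\|^2$.
- The $z_i$-update lowers it by $(r_i+r_i^2)\|\dot y_i\|^2/(2\rho_i)$.
- The $y_i$-update raises it by $\|\dot y_i\|^2/\rho_i$.

Hence $-\Delta\mathcal L\ge D_1+D_2+D_3$, where
$$D_i=\frac{\rho_i}2\|A_i\dot u\|^2+\frac{(r_i-1)(r_i+2)}{2\rho_i}\|\dot y_i\|^2+\begin{cases}\frac{\rho_1}2\|\dot x_1\|^2,&i=1,\\0,&i=2,3.\end{cases}\tag{9}$$
By (3), any two of the $\dot m_i$ determine the third. Thus (2) and (8) give, for any $i\ne j$ and some constant $C$,
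$$\|\dot w\|^2\preceq C\big(\|\dot u\|^2+\|\dot m_i\|^2+\|\dot m_j\|^2\big).\tag{10}$$

The exact threshold comes from the following estimate for the two convex blocks.

**Lemma 6.** *Let $i\in\{1,3\}$ and $\theta=\beta_i/\rho_i\le1$. Then $\|\dot z_i\|^2\preceq\|A_i\dot u\|^2$.*

*Further, let $0\le r<1$ and $\omega=(1-r)/(1+2r)$, and let $\psi$ be a controlled solution of $\psi+r\dot\psi=(1+2r)\dot m_i$. If $r=0$ or $\theta\le1/18$, then*
$$(1+\omega)\|\psi\|^2\preceq H:=2b_iD_i+\omega b_i^2\|A_i\dot u\|^2.\tag{11}$$

*Proof.* Divide $\psi,m_i,b_i,D_i$, and $g_1$ when $i=1$, by $\rho_i$. This leaves (11) unchanged. Write
$$\zeta=\dot z_i,\quad q=A_i\dot u,\quad p=T\zeta,\quad a=2+\theta,\quad\xi=\zeta+\theta\dot\zeta=(1+2\theta)\zeta-\theta p.$$
Then $b_1=2$, $b_3=a/(1+2\theta)$, and
$$\dot x_i=q+\xi,\qquad\dot m_i=\theta\zeta+\dot\zeta=a\zeta-p,$$
$$2D_i=\|\dot x_i\|^2+\|q\|^2+(1-\theta)(1+2\theta)\|\zeta\|^2.$$
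We compare both sides of (11) using
$$V=(1+\theta)\|p\|^2+a\Delta\|\zeta\|^2\succeq0.$$

*Step 1: an upper bound for $\psi$.* Put $c=r/(1+2r)<1/3$, $B=1-ca>0$ and $E=(1-c)a-1>0$. Let $h=\zeta-c\psi$ and $d=Th$. The recursion for $\psi$ reads $\psi-cT\psi=a\zeta-p$. Therefore $\psi=a\zeta-d$ and $B\zeta=h-cd$. By (7),
$$B(a^2\|\zeta\|^2-\|\psi\|^2)=2a\langle h-cd,d\rangle-B\|d\|^2=E\|d\|^2+a\Delta\|h\|^2.$$
Since $Bp=(1-c)d-cd^-$, convexity gives $B^2\|p\|^2\le\|d\|^2-c\Delta\|d\|^2$. It follows that
$$a^2\|\zeta\|^2-\|\psi\|^2\ge BE\|p\|^2+\Delta Q,\qquad Q=\frac{a\|h\|^2+cE\|d\|^2}B.$$
Let $s=BE/(1+\theta)$. The Cauchy–Schwarz inequality gives
$$B^2\|\zeta\|^2\le\Big(\frac1a+\frac cE\Big)BQ=\frac{(1+\theta)BQ}{aE},$$
so $Q\ge sa\|\zeta\|^2$. Consequently
$$\|\psi\|^2\preceq a^2\|\zeta\|^2-sV.\tag{12}$$

The next two steps show that
$$H\succeq(1+\omega)a^2\|\zeta\|^2-t_iV,\qquad t_1=(1+\omega)\theta,\quad t_3=(b_3+\omega b_3^2)\theta.\tag{13}$$

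*Step 2: the data block.* For $i=3$ we have $\dot x_3=0$, so $q=-\xi$. By (7) and $1+2\theta\le a$,
$$\|q\|^2=(1+2\theta)^2\|\zeta\|^2-\theta(1+\theta)\|p\|^2-\theta(1+2\theta)\Delta\|\zeta\|^2\succeq(1+2\theta)^2\|\zeta\|^2-\theta V.$$
Substitution into $H$ proves (13). The bound $\|\zeta\|^2\preceq\|q\|^2$ follows from (8).

*Step 3: the sparsity block.* For $i=1$, set $v=q+\zeta$. Then $\dot x_1=v+\theta\dot\zeta$ and $-\dot g_1=\dot v+\theta\zeta$. Monotonicity of $\partial\|\cdot\|_{2,1}$ gives $\langle\dot g_1,\dot x_1\rangle\ge0$, which by (7) is
$$\theta\langle v,\zeta\rangle+\tfrac12\|\dot v+\theta\dot\zeta\|^2+\tfrac12\Delta(\|v\|^2+\theta^2\|\zeta\|^2)\le0.\tag{14}$$
Monotonicity between iterations $l$ and $l-2$ gives (14) with $Tv,T\zeta$ in place of $v,\zeta$. In particular, $\langle Tv,T\zeta\rangle\preceq0$.

Insert into (14) the relations
$$\tfrac12\|\dot v+\theta\dot\zeta\|^2\ge\tfrac\theta2\langle\dot v,\dot\zeta\rangle+\tfrac38\theta^2\|\dot\zeta\|^2,$$
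$$\langle\dot v,\dot\zeta\rangle+\langle Tv,T\zeta\rangle=4\langle v,\zeta\rangle-2\Delta\langle v,\zeta\rangle.$$
The result is
$$3\theta\langle v,\zeta\rangle+\tfrac38\theta^2\|\dot\zeta\|^2+\tfrac12\Delta\|v-\theta\zeta\|^2\le\tfrac\theta2\langle Tv,T\zeta\rangle\preceq0.$$
Since $\dot\zeta=2\zeta-p$, we obtain
$$\langle q,\zeta\rangle+\|\zeta\|^2+\tfrac\theta8\|2\zeta-p\|^2\preceq0.\tag{15}$$
Young's inequality now gives $\|\zeta\|^2\preceq\|q\|^2$.

Multiply the left side of (15) by $\nu=4(1-\theta)+4\omega a\ge0$ and add it to
$$H=2\|q+\xi\|^2+(2+4\omega)\|q\|^2+2(1-\theta)(1+2\theta)\|\zeta\|^2.$$
The terms containing $q$ are
$$4(1+\omega)\|q\|^2+4\langle q,(1+\omega)a\zeta-\theta p\rangle\ge-\frac{\|(1+\omega)a\zeta-\theta p\|^2}{1+\omega}.$$
Expanding all remaining terms and applying (7) to $\langle\zeta,p\rangle$ yields
$$H\succeq(1+\omega)a^2\|\zeta\|^2-\ell\|p\|^2-\ell'\Delta\|\zeta\|^2,$$
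where
$$\ell=\theta^2+\frac{\theta^2}{1+\omega}+\frac{\nu\theta}8,\qquad\ell'=3\theta^2+\frac{\nu\theta}4.$$
This proves (13), because
$$(1+\theta)t_1-\ell=\frac\theta2+\theta^2\Big(\frac{1+\omega}2-\frac1{1+\omega}\Big)\ge0,\qquad at_1-\ell'=\theta(1-\theta)\ge0.$$

*Step 4: comparison.* By (12) and (13), it remains to check that $t_i\le(1+\omega)s$.

If $r=0$, then $\omega=s=1$ and $t_1\le2$. The inequality $t_3\le2$ is equivalent to $3\theta^3+\theta^2\le2+2\theta$, which holds for $\theta\le1$.

If $\theta\le1/18$, then $1-2c=(1+2\omega)/3$ gives
$$(1+\theta)s=BE=\frac{a^2(1+2\omega)^2}{36}-\frac{\theta^2}4\ge\frac{1+2\omega}9.$$
Since $b_3(1+\theta)\le2$, both indices satisfy $(1+\theta)t_i\le2(1+2\omega)\theta$. Hence $t_i\le s$. ∎

*Proof of Lemma 5 under Theorem 1.* Lemma 6 and (8) give $\|\dot m_1\|^2+\|\dot m_3\|^2\preceq C\|\dot u\|^2$. By (10), it suffices to show that $-\Delta\mathcal L\succeq\kappa\|\dot u\|^2$ for some $\kappa>0$. If $\rho_2\ge\beta_2$, this is immediate from (9).

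For the other cases, note that $\|A_3\dot u\|^2\le K\|\dot u\|^2$ and
$$\|\psi_1+A_3^T\psi_3\|^2\le\bar\rho\big(\|\psi_1\|^2/b_1+\|\psi_3\|^2/b_3\big).$$
Whenever (11) holds for $\psi_1$ and $\psi_3$ with the same $r$, we therefore have
$$\frac{1+\omega}{2\bar\rho}\|\psi_1+A_3^T\psi_3\|^2\preceq D_1+D_3+\frac{\omega\bar\rho}2\|\dot u\|^2.\tag{16}$$

If $\rho_2>\bar\rho$, take $r=0$ and $\psi_i=\dot m_i$. The left side of (16) is $\|\dot m_2\|^2/\bar\rho\succeq\|\dot y_2\|^2/\rho_2$. Since $(r_2-1)(r_2+2)\ge-2$, it follows that $-\Delta\mathcal L\succeq\frac12(\rho_2-\bar\rho)\|\dot u\|^2$. This also covers part (b) when $\beta_2=\infty$, where $\rho^*=\bar\rho$.

In the remaining case of part (b), $r=r_2$ lies in $(0,1)$, and $\rho_2>\rho^*$ is equivalent to $\rho_2>\omega\bar\rho$. Start the recursions of Lemma 6 at $l=3$ from $\psi_1=-(1+2r)\dot y_2$ and $\psi_3=0$. Their contraction factor is $r/(1+r)<1/2$, so induction with $e_{l-1}\le2e_l$ shows that the solutions are controlled. By (3),
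$$\psi_1+A_3^T\psi_3=-(1+2r)\dot y_2\qquad(l\ge3).$$
The left side of (16) thus equals
$$\frac{(1-r)(2+r)}{2\omega\bar\rho}\|\dot y_2\|^2,$$
which dominates the negative term of $D_2$. Hence $-\Delta\mathcal L\succeq\frac12(\rho_2-\omega\bar\rho)\|\dot u\|^2$. ∎

*Proof of Lemma 5 under Theorem 2(a).* Since $r_2>1$, we have $(1+2r_2)^2\le4r_2(r_2+2)$. By (8) and (9),
$$\|\dot m_2\|^2\preceq(1+2r_2)^2\|\dot y_2\|^2\le8\tau D_2.\tag{17}$$
Lemma 6 with $r=0$ gives $\|\dot m_1\|^2\preceq2\rho_1D_1+2\rho_1^2\|\dot u\|^2\le6\rho_1D_1$. By (3) and Cauchy–Schwarz,
$$K\|\dot y_3\|^2\preceq K\|\dot m_3\|^2=\|\dot m_1+\dot m_2\|^2\preceq(6\rho_1+8\tau)(D_1+D_2).$$
Since $D_3\ge-\|\dot y_3\|^2/\rho_3$, we get
$$-\Delta\mathcal L\succeq\Big(1-\frac{6\rho_1+8\tau}{K\rho_3}\Big)(D_1+D_2).$$
The sum $D_1+D_2$ controls $\dot u,\dot m_1,\dot m_2$, so (10) applies. ∎

*Proof of Lemma 5 under Theorem 2(b).* If $\rho_1\ge\beta_1$, part (a) applies once $C_0>8/(K\lambda-6)$. Assume therefore that $r_1<1$.

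Multiply $Y$ and the primal variables by $\rho_1$, and divide all weights and penalties by $\rho_1$. This preserves (2)–(4). With $\epsilon=1/C_0\le1$, we may thus assume
$$\rho_1=1,\qquad\rho_3=\lambda,\qquad\beta_2<\rho_2\le\tau\le\epsilon,\qquad\gamma\ge1/\epsilon.$$
In this proof $C$ depends only on $K$ and $\lambda$, and $a\lesssim b$ means $a\preceq Cb$.

Let $W=\|\dot u\|^2+D_2$. From (3), (8), (9) and (17),
$$-\Delta\mathcal L\ge\tfrac12W-\|\dot y_1\|^2-\|\dot y_3\|^2/\lambda,$$
$$\|\dot m_2\|^2\lesssim\epsilon W,\qquad\|\dot y_1\|^2+\|\dot y_3\|^2\lesssim\epsilon W+\|\dot m_3\|^2.\tag{18}$$
It suffices to prove, for small $\epsilon$, that
$$\|\dot m_3\|^2\lesssim\sqrt\epsilon\,W.\tag{19}$$
Indeed, for small enough $\epsilon$ this gives $-\Delta\mathcal L\succeq W/4$, and (10) completes the proof.

*Step 1: second differences.* Put $f_i=(r_i\dot y_i+\ddot y_i)/\rho_i$ and $G=\langle\dot g_1,\dot x_1\rangle\ge0$. By (2), $\dot x_1=\dot u+f_1$ and $A_3\dot u=-f_3$. Together with (3), this gives
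$$G+\langle\dot m_1,f_1\rangle+\langle\dot m_3,f_3\rangle+\langle\ddot u,\dot u+f_1\rangle=\langle\dot m_2,\dot u\rangle.$$
The right side is $\lesssim\sqrt\epsilon\,W$ by (18) and Young's inequality. On the left, expansion and (8) give
$$\langle\dot m_1,f_1\rangle-\tfrac12\|f_1\|^2\succeq r_1\big(1-\tfrac{r_1}2\big)\|\dot y_1\|^2+\tfrac{r_1+r_1^2}2\|\ddot y_1\|^2,$$
$$\lambda\langle\dot m_3,f_3\rangle\succeq r_3\|\dot y_3\|^2+\tfrac12(1+r_3)^2\|\ddot y_3\|^2,$$
$$\langle\ddot u,\dot u+f_1\rangle+\tfrac12\|f_1\|^2\succeq\tfrac12\|\ddot u+f_1\|^2.$$
Therefore
$$G+r_1\|\dot y_1\|^2+r_3\|\dot y_3\|^2+(1+r_3)^2\|\ddot y_3\|^2+\|\ddot u+f_1\|^2\lesssim\sqrt\epsilon\,W.\tag{20}$$

If $r_3\ge1$, then (20) implies (19). Assume from now on that $r_3<1$. By (3) and (8),
$$\|\ddot y_1\|^2\preceq\|\ddot m_1\|^2\lesssim\|\dot m_2\|^2+\|\ddot y_3\|^2.$$
With (18) and (20), this bounds $\|f_1\|^2$ and then gives
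$$\|\ddot u\|^2\lesssim\sqrt\epsilon\,W.\tag{21}$$

*Step 2: a bound on each column.* Let $|\xi|_n$ be the joint Euclidean norm of the $n$-th columns of $\xi$. Define
$$t_n=\sum_k\|x_{1,k,n}\|,\qquad h_n=|\dot u|_n+|\dot y_1|_n+|\dot y_3|_n+r_2|\dot y_2|_n.$$
We claim that, at every iteration $l\ge2$,
$$\|Y_n\|\le C(1+t_n+h_n).\tag{22}$$
Since $|g_1|_n\le\sqrt K$, a bound of this form holds successively for
$$m_1=-g_1-\dot u,\qquad y_1=m_1-r_1\dot y_1,\qquad u=x_1-r_1y_1-\dot y_1.$$
By (5), each column of $g_2$ is orthogonal to the corresponding column of $x_2$. Hence (2) gives
$$|g_2|_n\le|g_2+\beta_2x_2|_n=\big|\beta_2u-\rho_2\dot u-(r_2-r_2^{-1})\dot y_2\big|_n\le|u|_n+h_n.$$
The bound now passes to $m_2=-g_2-\rho_2\dot u$, to $m_3$ by (3), to $y_3=m_3-r_3\dot y_3$, and to $Y$ by (2). This proves (22).

*Step 3: one atom determines each column of the multiplier.* Put $\pi_n=\min_k\|\dot g_{1,k,n}\|\le2$. If $g,g'$ are subgradients of the Euclidean norm at vectors $x,x'$, then
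$$\langle g-g',x-x'\rangle\ge\langle g-g',x\rangle\ge\tfrac12\|x\|\,\|g-g'\|^2.$$
Summing over the columns gives $G\ge\frac12\sum_nt_n\pi_n^2$.

Now $\|Y_n\|\ge1/\epsilon-1-1/\lambda$. For small $\epsilon$, (22) shows that each column has either $t_n\ge1$ or $h_n\ge1/(C\epsilon)$. Hence
$$\sum_n\pi_n^2\le2G+C\epsilon^2\sum_nh_n^2.$$
By (17) and (18), $\sum_nh_n^2\lesssim W+\|\dot m_3\|^2$.

Finally, (3) gives $\dot m_3=\dot g_{1,k}+\ddot u_k-\dot m_{2,k}$ for every $k$. In column $n$, choose the $k$ attaining $\pi_n$. Using (18), (20) and (21), we find
$$\|\dot m_3\|^2\le3\Big(\sum_n\pi_n^2+\|\ddot u\|^2+\|\dot m_2\|^2\Big)\lesssim\sqrt\epsilon\,W+\epsilon^2\|\dot m_3\|^2.$$
For small $\epsilon$ the last term can be absorbed, which proves (19). Every smallness requirement on $\epsilon$ involved only $K$ and $\lambda$. ∎

#### 2) Convergence of $\mathcal L$

We have $e+\Delta e=2\|\dot w\|^2$. Lemma 5 therefore provides $\kappa>0$ and a sequence $\Phi^l=\mathcal L(w^l)+Q^l$ such that, for large $l$,
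$$0\le Q^l=O(e_l),\qquad\Delta\Phi^l\le-\kappa e_l.\tag{23}$$

**Lemma 7.** *Under the hypotheses of Lemma 5, the run is bounded, $e_l\to0$, and $\Phi^l$ and $\mathcal L(w^l)$ have the same finite limit $\mathcal L^*$.*

*Proof.* Along the run,
$$\mathcal L=\|x_1\|_{2,1}+\sum_i\Big[\frac{\|y_i\|^2}{2\beta_i}+\frac{\langle y_i,\dot y_i\rangle}{\rho_i}+\frac{\|\dot y_i\|^2}{2\rho_i}\Big]\ge\sum_i\frac{\Delta\|y_i\|^2}{2\rho_i}.\tag{24}$$
Thus the partial sums of $\Phi^l$ are bounded below. Since $\Phi^l$ is eventually nonincreasing, it has a nonnegative limit. By (23), $\sum_le_l<\infty$. Hence $\dot w\to0$ and $Q\to0$.

The sequence $y_1=-g_1+o(1)$ is bounded. By (3), $\|y\|\le C(1+\|y_j\|)$ for both $j=2$ and $j=3$. Under our hypotheses, $\beta_j$ is finite for at least one of these indices. For that index, (24) gives
$$\|x_1\|_{2,1}+\frac{\|y_j\|^2}{2\beta_j}\le C+o(1)\|y\|.$$
So $y$ and $x_1$ are bounded. The other variables are bounded by (2) and $z_i=y_i/\beta_i$. ∎

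#### 3) Convergence of the iterates

Relations (2)–(4) exhibit an element of $\partial\mathcal L(w^l)$ whose $x_i$-, $u$-, $z_i$- and $y_i$-components are
$$(1-r_i)\dot y_i-\rho_i\dot u,\qquad-\sum_i(1-r_i)A_i^T\dot y_i,\qquad-\dot y_i,\qquad\dot y_i/\rho_i.$$
Consequently
$$\operatorname{dist}(0,\partial\mathcal L(w^l))\le C\|\dot w^l\|\le C\sqrt{e_l}.\tag{25}$$
The function $\mathcal L$ is semialgebraic and continuous on its closed domain. Every cluster point of the run is therefore stationary, with value $\mathcal L^*$.

We use the nonsmooth Łojasiewicz inequality [14, Theorem 3.1]. Let $f$ be subanalytic and continuous on its closed domain, and let $0\in\partial f(\bar w)$. Then there are $\vartheta\in[0,1)$ and $C$ such that, near $\bar w$,
$$|f(w)-f(\bar w)|^\vartheta\le C\operatorname{dist}(0,\partial f(w)).$$

The cluster set is compact, so one exponent $\vartheta\in[1/2,1)$ works for all large $l$. Put $F_l=\Phi^l-\mathcal L^*\ge0$. By (23) and (25),
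$$F_l^\vartheta\le C\sqrt{e_l},\qquad F_l-F_{l+1}\ge\kappa e_{l+1}\ge\kappa e_l/2.\tag{26}$$
Concavity of $t\mapsto t^{1-\vartheta}$ gives, for some $\kappa'>0$,
$$F_l^{1-\vartheta}-F_{l+1}^{1-\vartheta}\ge\kappa'\sqrt{e_l}\ge\kappa'\|\dot w^l\|.$$
This also holds when $F_l=0$, since then $e_l=0$. Summation proves finite length, which completes the proof of Theorem 2 and of sufficiency in Theorem 1. ∎

### D. Stopping Criteria

By (25), the test $\|\dot w^l\|\le\varepsilon$ certifies a stationarity residual of order $\varepsilon$. Finite length implies $\min_{j\le l}\|\dot w^j\|=o(1/l)$. Each run therefore meets the test within $o(1/\varepsilon)$ iterations as $\varepsilon\to0$.

Moreover, (26) gives $F_l-F_{l+1}\ge\kappa''F_l^{2\vartheta}$ for some $\kappa''>0$. The distance to the limit thus decays geometrically if $\vartheta=1/2$, and is $O(l^{-(1-\vartheta)/(2\vartheta-1)})$ otherwise. These constants depend on the run.

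## IV. Examples of Non-Convergence

This section proves Theorem 3.

### A. A Cycle of Period Two

Let $I=I_2$ and $J^l=(-1)^l\operatorname{diag}(1,-1)$, so that $\dot J=2J$. Put
$$R=\frac{\bar\rho}{\rho_2},\qquad\sigma=1+R\frac{2+r_2}{1+2r_2},\qquad\sigma'=2+R.$$
The condition $\rho_2\le\rho^*$ is equivalent to $\sigma\ge\sigma'$. It implies $R\ge1$, and hence $\sigma\ge3$. For $s>0$ and every $k$, define
$$u_k=s(\sigma+r_2\sigma')I+sJ,\qquad y_{1,k}=-I-\frac{2\rho_1s}{1+2r_1}J,$$
$$y_{2,k}=-\rho_2s\sigma'I+\frac{\bar\rho s}{1+2r_2}J,\qquad y_3=(1+\rho_2s\sigma')I-\frac{K\rho_3s}{2+r_3}J.$$
The coefficients of $J$ in $m_{1,k},m_{2,k},m_3$ are $-b_1s$, $\bar\rho s$ and $-Kb_3s$. These sum to zero, as do the coefficients of $I$. So (3) holds.

Set $z_i=y_i/\beta_i$ and define $x_i$ by (2). The matrix
$$Y=x_3=\big[Ks(\sigma+r_2\sigma')+(1+\rho_2s\sigma')/\beta_3\big]I$$
does not depend on $l$. The other variables are
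$$x_{1,k}=\big[s(\sigma+r_2\sigma')-1/\beta_1\big]I-\frac{3s}{1+2r_1}J,\qquad g_{1,k}=I,$$
$$x_{2,k}=s\sigma(I+J),\qquad g_{2,k}=\rho_2s\sigma'(I-J).$$

Take $s\ge(1+2r_1)/(6\rho_1)$, or any $s>0$ if $\beta_1=\infty$. Then $x_{1,k}$ is a nonnegative diagonal matrix, so $I\in\partial\|x_{1,k}\|_{2,1}$. The matrix $x_{2,k}+g_{2,k}/\rho_2$ is diagonal with entries $2s\sigma\ge2s\sigma'$, and $x_{2,k}$ retains the entry $2s\sigma$. Thus (4) holds, and the sequence is a run of period two. The projection has no ties when $\rho_2<\rho^*$.

For the exact ADMM with penalty $\rho$, we have $\rho^*=(2+K/2)\rho>\rho$. There $Y=Ks\sigma I$ with $s>0$ arbitrary. This proves part (a). ∎

### B. No Symmetric Fixed Point

Suppose a run as in part (b) converges, and drop the index $k$ from its limit. Then
$$u=x_1+g_1/\beta_1=x_2+g_2/\beta_2,\qquad Y=Ku+(g_1+g_2)/\beta_3.$$
We claim that
$$Y=c\,(x_2+g_2/\beta^*)\quad\text{for some }c>0.\tag{27}$$
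If $\beta_3=\infty$, this holds with $c=K$.

Otherwise $t\le1/(2\beta_1)$. Both $\langle g_1,u\rangle$ and $\langle g_2,u\rangle$ are nonnegative, so $\|u\|\le\|Y\|/K<1/\beta_1$. A nonzero column of $x_1$ would make the same column of $u$ longer than $1/\beta_1$. Hence $x_1=0$ and $g_1=\beta_1u$, which gives (27) with $c=K+\beta_1/\beta_3$.

If $x_2=0$, then (5) gives $g_2=0$, contradicting $Y\ne0$. If $x_2\ne0$, then by (5) and (27) the two singular values of $Y$ are $c\|x_2\|$ and
$$c\|g_2\|_{\rm op}/\beta^*\le c\rho_2\|x_2\|/\beta^*<c\|x_2\|.$$
This is impossible for $Y=tI_2$, proving part (b). ∎

### C. No Fixed Point

Let $\beta_1=\beta_2=\infty$, $\alpha=1/\beta_3$ and $N=K+1$. For small $\phi>0$, put
$$\eta=\phi^{3/2},\qquad p_n=(\cos n\phi,\sin n\phi)^T,\qquad Y_n=(\alpha+\eta)p_n.$$
The constants in $O(\cdot)$ below depend only on $K,\alpha,\rho_2$.

Suppose a fixed point exists. Write $\mu=y_3$, $t_n=\sum_k\|u_{k,n}\|$ and $f=\sum_nt_n$. Then
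$$x_1=x_2=u,\qquad\mu=g_{1,k}+g_{2,k},\qquad Y=\sum_ku_k+\alpha\mu.$$
By (4) and (5),
$$\langle\mu_n,u_{k,n}\rangle=\|u_{k,n}\|,\qquad\|g_{2,k,n}\|\le\rho_2f.$$
If $t_n>0$, then $\|\mu_n\|\ge1$, and therefore
$$t_n=\langle\mu_n,Y_n\rangle-\alpha\|\mu_n\|^2\le\eta\|\mu_n\|\le\eta(1+\rho_2f).$$
Summing over $n$ gives $f\le2N\eta$ for small $\phi$. Hence $g_2=O(\eta)$.

Every nonzero column now satisfies $u_{k,n}/\|u_{k,n}\|=\mu_n+O(\eta)$. For such an $n$, it follows that $Y_n=(t_n+\alpha)(\mu_n+O(\eta))$. Normalizing gives
$$u_{k,n}/\|u_{k,n}\|=p_n+O(\eta).\tag{28}$$
The nonzero columns of $u_k$ are parallel, while the lines spanned by the $p_n$ are separated by angles of at least $\phi\gg\eta$. Each $u_k$ thus has at most one nonzero column. Since $N>K$, some $n$ has $t_n=0$. For that column $Y_n=\alpha\mu_n$, so $\alpha>0$ and $\mu_n=(1+\eta/\alpha)p_n$.

If $u_1=0$, then $g_{2,1}=0$ and $\|\mu_n\|\le1$, a contradiction. Otherwise let $d$ be a normalized nonzero column of $u_1$. By (28), $\|d-p_n\|=O(\phi)$. By (5),
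$$1\ge\langle d,g_{1,1,n}\rangle=\langle d,\mu_n\rangle=(1+\phi^{3/2}/\alpha)\big(1-O(\phi^2)\big).$$
The right side exceeds 1 for small $\phi$. So there is no fixed point, proving part (c). ∎

For $K\ge2$ the exact problem with these data is feasible. The iteration of [2] orders the updates differently but has the same fixed points, so it also fails to converge on these data from every initial point.

## V. Conclusion

The bounds $\rho_i>\beta_i+2$ for the ROAD solver can be replaced by the necessary and sufficient condition $\rho_2>\rho^*$ once the other two penalties are at least 18 times their weights. Global convergence survives if the rank constraint is made exact, or if the sparsity and data constraints are both made exact. The uniform guarantee is lost when the rank constraint and any other constraint are exact together.

For finite $\beta_2$, when $\min\{\rho_1/\beta_1,\rho_3/\beta_3\}$ lies in $[1,18)$, the threshold is determined here only within the factor $1+\sqrt3$. The results concern stationary points and do not assert recovery of a true dictionary. They also leave open whether the exact ADMM converges from suitable initial points when its penalty is chosen after seeing the data.
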